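\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\WW}{\mathbb W}
\newcommand{\Ent}{\mathcal H}
\newcommand{\CC}{\mathsf C}
\newcommand{\cc}{\mathsf c}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\title{\bf An Exact Horizon for Robust Incentives in Linear-Quadratic Stackelberg Mean Field Games with Hidden Actions and a Common Leader Control}
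\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study a linear-quadratic Stackelberg differential game in which a leader applies one common control to $N$ followers and observes their outputs but not their actions. The followers' noise enters through their control channel, and the leader guards against drift uncertainty in all state equations at attenuation level $\gamma$. The leader may use any square-integrable, path-dependent, privately randomized incentive, and may recommend any exact Nash equilibrium, provided the followers' costs stay bounded as $N\to\infty$. Under two well-posedness conditions, and for all but countably many $\gamma$, we determine which average behaviours can be implemented in the limit at no extra worst-case cost. The answer is given by the escape time $\tau$ of one indefinite Riccati equation. Any behaviour can be enforced before $\tau$, and only mean field equilibrium behaviour after $\tau$. If the followers do not observe the leader's noise, we also obtain the exact limiting value of the game over all such incentives. When the coefficients are continuous at the terminal time, there is an explicit critical attenuation level for the team optimum. An example is solved in closed form.

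\section{Introduction}

In a Stackelberg game the leader commits first. If it can commit to a rule that reacts to the followers, it may hope to obtain its team optimum, that is, the cost it would have if it chose every control itself. Finding such a rule is the incentive problem; see Ho et al.\ \cite{Ho82} and Ba\c{s}ar \cite{Basar84}. For a large population there is a second benchmark, the mean field Stackelberg value, in which no follower expects the leader to react to him individually; see Moon and Ba\c{s}ar \cite{Moon18}. Sanjari et al.\ \cite{Sanjari25} showed that smooth finite-energy incentives need not survive the passage to an infinite population.

Incentives for large populations under model uncertainty were studied by Mukaidani et al.\ \cite{Mukaidani22} and by Xiang and Shi \cite{XS}, whose model is our starting point. These works construct linear incentives on the condition that a system of coupled equations is solvable. They do not say when a robust incentive exists, or what the leader can obtain when none does. Moreover, in \cite{XS} the leader sees every action and the disturbance acts only on its own state. The disturbance then changes the leader's target, but it cannot be mistaken for disobedience. Once the followers' dynamics are uncertain too, robustness and incentives conflict, because a threat that deters a follower can also be set off by a modelling error.

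Several works go beyond linear rules. Hern\'andez et al.\ \cite{HHHP} turn the closed-loop game with one follower into a stochastic target problem, characterized by Hamilton--Jacobi--Bellman equations. Djete \cite{Djete} proves a mean field limit for principal--agent problems with compact payment sets. Neither has model uncertainty. Miao and Rivera \cite{MR16} treat a robust principal who pays a single agent, and Li et al.\ \cite{LZZ} treat robustness to the followers' choice of equilibrium. To our knowledge, no necessary and sufficient condition for robust incentives with many followers, and no formula for the value over all incentives, has been published.

We keep the leader's dynamics and the quadratic costs of \cite{XS}, and change the model in three ways. (i) The leader applies the same control to all followers, as with a price or a tax rate. (ii) Actions are hidden by a noise that enters through the control channel. (iii) The drift of each follower is uncertain. The last kind of uncertainty leaves no trace in the limiting cost functional, yet it decides whether incentives work.

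The results below assume that the leader's worst-case problem and the followers' mean field game are well posed, and they exclude countably many values of $\gamma$. The leader may randomize privately and recommends the equilibrium. The followers' costs must stay bounded in $N$.

\begin{itemize}
\item We introduce an indefinite Riccati equation (\ref{ric}), with escape time $\tau$. An average behaviour can be implemented at no extra worst-case cost if and only if it satisfies the mean field equilibrium condition on $(\tau,T]$ (Theorem \ref{main}(i)). Necessity covers nonlinear incentives of arbitrary gain and asymmetric equilibria. Sufficiency uses exact Nash equilibria of the $N$-follower game.

\item If the followers do not observe the leader's noise, the limiting value over all incentives is the minimum of the limiting cost under that one linear constraint (Theorem \ref{main}(ii)). It equals the team value for $\tau=T$ and the mean field Stackelberg value for $\tau=0$, and it can lie strictly between them.

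\item If $R_0,\tilde R_0,D$ are continuous at $T$, there is an explicit level $\gamma_c$ above which the team optimum is attained in the limit. Below it the team optimum is not attained, unless it already satisfies the followers' equilibrium condition near $T$ (Corollary \ref{cor}).
\end{itemize}

The key observation is that the disturbance can imitate any deviation of a follower, at a price of at most $\lambda=\gamma^2/r$ times the follower's loss from it. Here $r$ is the smallest eigenvalue of his control weight. A large threat is therefore affordable only if it costs the leader less than $\lambda$ times what it costs the follower, and $\tau$ is the time after which no such threat remains.

We borrow several ideas. Severe penalties on rare outcomes go back to Mirrlees \cite{Mirrlees}, group penalties to Holmstr\"om \cite{Holm}, and the forward construction of contracts to Sannikov \cite{Sannikov}. The entropy form of drift uncertainty is that of Hansen and Sargent \cite{HS}. The use of orthogonality to show that most players have little influence is familiar from Fudenberg et al.\ \cite{FLP} and Sugaya and Wolitzky \cite{SW}.

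Section 2 sets up the game. Section 3 treats the leader's limiting problem and defines $\tau$. Section 4 treats the followers and constructs the incentive. Section 5 proves matching upper and lower bounds. Section 6 gives the example, and Section 7 lists what remains open.

\section{Preliminaries}

Fix $T>0$. We write $|x|_M^2=\langle Mx,x\rangle$, and $M\gg0$ if $M$ is uniformly positive definite. Controls are measured by $|u|_2^2=\int_0^T|u|^2dt$, and continuous paths by $|y|_*^2=|y|_2^2+|y(T)|^2$. The $L^2$ norm of a random element of a Hilbert space is $\|\cdot\|$. The positive constants $\cc,\CC$ may change from line to line and never depend on $N$.

Let $\WW$ denote Wiener measure and $\Ent(\nu|\mu)$ relative entropy. We use two standard facts.

\textbf{(E1)} (\cite{Follmer,Leonard}) Under any law $\mu\ll\WW$, the coordinate process is a Brownian motion plus a drift $\int a^\mu dt$. A law has finite entropy relative to $\WW$ if and only if it has such a decomposition with $\E^\mu|a^\mu|_2^2<\infty$. If $\mu\ll\WW$ and $\Ent(\nu|\mu)<\infty$, then $\Ent(\nu|\mu)=\frac12\E^\nu|a^\nu-a^\mu|_2^2$.

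\textbf{(E2)} (\cite{DE}) $\Ent$ is lower semicontinuous and satisfies the chain rule. Also $\E^\nu\xi-\Ent(\nu|\mu)\le\log\E^\mu e^\xi$, and for $\xi\ge0$ the supremum of the left side over laws $\nu$ with bounded density is the right side. In particular, for every event $\mathcal E$,
\begin{equation}\label{contig}
\nu(\mathcal E)\log\frac1{\mu(\mathcal E)}\le\Ent(\nu|\mu)+\log2 .
\end{equation}

We use the weak formulation. Let $(W_0,X_1,\dots,X_N)$ be the coordinate process on continuous paths in $\mathbb R\times(\mathbb R^d)^N$ starting at $0$. Let $\mathbb F=(\mathcal F_t)$ be its filtration and $\mathbb F^0$ that of $W_0$, both augmented by the $\WW$-null sets. The states $x_0,x_i\in\mathbb R^n$ satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_0&=\big[Ax_0+Bu_0+Fx^{(N)}+Hu^{(N)}+Ev_0\big]dt+\big[Cx_0+Du_0+Ox^{(N)}\big]dW_0,\\
dx_i&=\big[\tilde Ax_i+\tilde Fx^{(N)}+\tilde Hu_0\big]dt+\tilde B\,dX_i,\qquad dX_i=(u_i+v_i)dt+dW_i,
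\end{aligned}\right.
\end{equation}
with deterministic initial values $x_0(0)=x^0$ and $x_i(0)=x$. Here $u_0$ is the leader's control, $u_i$ and $X_i$ are the action and the output of follower $i$, and $v_0,\dots,v_N$ are disturbances. The averages of $x_i,u_i,X_i$ over $1\le i\le N$ are $x^{(N)},u^{(N)},Y$. The realized costs are
\begin{align*}
\mathcal C_0&=\int_0^T\big[|x_0-\Gamma_1x^{(N)}|_Q^2+|u_0|_{R_0}^2+|u^{(N)}|_{R_1}^2\big]dt+|x_0(T)-\Gamma_2x^{(N)}(T)|_G^2,\\
\mathcal C_i&=\int_0^T\big[|x_i-\tilde\Gamma_1x^{(N)}|_{\tilde Q}^2+|u_0|_{\tilde R_0}^2+|u_i|_{R}^2\big]dt+|x_i(T)-\tilde\Gamma_2x^{(N)}(T)|_{\tilde G}^2 .
\end{align*}

\textbf{(A1)} All coefficients are deterministic, bounded and measurable, and $\tilde B,R$ are constant. Moreover $Q,G,\tilde Q,\tilde G\ge0$ and $R_0,R_1,R_2,\tilde R_0,R\gg0$.

\textbf{(A2)} The equation $\dot K+KA+A^\top K+C^\top KC+Q+\gamma^{-2}KER_2^{-1}E^\top K=0$, $K(T)=G$, has a solution on $[0,T]$.

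Assumption (A2) is the condition $\gamma>\hat\gamma$ of \cite{XS}. We set
\[
r:=\lambda_{\min}(R),\qquad \lambda:=\gamma^2/r .
\]

\emph{Followers.} Follower $i$ observes $(W_c,X_i)$. In the \emph{public case} $W_c=W_0$, which is the decentralized information of \cite{XS}. In the \emph{private case} $W_c$ is absent, and its filtration $\mathbb F^c=(\mathcal F^c_t)$ is trivial. A \emph{strategy} is a law $\mu_i$ of $(W_c,X_i)$ under which $(W_c,X_i-\int u_i\,dt)$ is a Brownian motion in the filtration of $(W_c,X_i)$, for some progressive $u_i$ with finite \emph{energy} $\E|u_i|_2^2$.

A profile $(\mu_1,\dots,\mu_N)$ defines the nominal law $\PP$, under which the $X_i$ are conditionally independent given $W_0$. Its density process with respect to $\WW$ is the product of those of the $\mu_i$. In the private case $W_0,X_1,\dots,X_N$ are independent.

\emph{Leader.} The leader has a private uniform random variable $\iota$, independent of the coordinate process under every law considered. An \emph{incentive} is any progressive functional $u_0$ of $(W_0,X_1,\dots,X_N,\iota)$ such that $\E|u_0|_2^2<\infty$ under every profile. Given $u_0$, a profile is a \emph{Nash equilibrium} if each $\mu_i$ minimizes $\cJ_i:=\E\,\mathcal C_i$ when the other strategies are fixed. We write $\cJ_i(\nu)$ for the cost of follower $i$ when he alone changes to $\nu$.

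\emph{Uncertainty.} An \emph{alternative model} is a law $\QQ$ on path space with $\Ent(\QQ|\PP)<\infty$ under which $W_0$ is still an $\mathbb F$-Brownian motion. By (E1), $X_i$ then has drift $u_i+v_i$, and $2\Ent(\QQ|\PP)=\E^\QQ\sum_{i=1}^N|v_i|_2^2$. The leader's worst-case cost is
\begin{equation}\label{J0}
\cJ_0:=\sup_{\QQ,\,v_0}\E^\QQ\Big[\mathcal C_0-\gamma^2\int_0^T\Big(|v_0|_{R_2}^2+\sum_{i=1}^N|v_i|^2\Big)dt\Big],
\end{equation}
where $v_0$ is $\mathbb F$-progressive and square integrable under $\QQ$.

\begin{Remark}
(i) If $\tilde B$ is injective, the leader can recover the outputs $X_i$ from the states $x_i$. It does not feed back $x_0$, which is handled in open loop as in the team problem of \cite{XS}.

(ii) The followers trust the nominal model. Neither they nor the disturbance observe $\iota$.
\end{Remark}

We now define the limiting objects. Let $L^2_0$ and $L^2_c$ be the spaces of square-integrable processes that are progressive for $\mathbb F^0$ and $\mathbb F^c$, and let $\mathcal U=L^2_0\times L^2_c$. For $\bar u=(\bar u_0,\bar u_1)\in\mathcal U$, put $\bar Y=\int_0^\cdot\bar u_1dt$ and
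\[
\dot m=(\tilde A+\tilde F)m+\tilde B\bar u_1+\tilde H\bar u_0,\qquad m(0)=x .
\]
Replace $(u_0,u^{(N)},x^{(N)})$ by $(\bar u_0,\bar u_1,m)$ in the leader's state and cost, and set
\[
J(\bar u):=\sup_{v_0\in L^2_0}\E\Big[\mathcal C_0-\gamma^2\int_0^T|v_0|^2_{R_2}dt\Big].
\]
The marginal cost of a follower who takes $(\bar u_0,m)$ as given is
\[
g(\bar u)(t):=R\bar u_1(t)+\tilde B^\top\E[\varphi(t)|\mathcal F^c_t],
\]
where $-\dot\varphi=\tilde A^\top\varphi+\tilde Q(I-\tilde\Gamma_1)m$ and $\varphi(T)=\tilde G(I-\tilde\Gamma_2)m(T)$. Define
\[
\cM_t:=\{\bar u\in\mathcal U:\ g(\bar u)=0\text{ on }(t,T]\},\qquad 0\le t\le T .
\]
The equation $g=0$ is the usual consistency condition, so $\min_{\cM_0}J$ is the mean field Stackelberg value. The team value is the minimum of $J$ over $\cM_T=\mathcal U$. In the public case it is the value of Problem (L2) in \cite{XS}.

\textbf{(A3)} For each $\bar u_0$, the affine map $\bar u_1\mapsto g(\bar u_0,\bar u_1)$ is a bijection of $L_c^2$.

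This says that the followers' mean field game is well posed. By the Lax--Milgram theorem it holds, for instance, if $\tilde F=0$ and the symmetric parts of $\tilde Q(I-\tilde\Gamma_1)$ and $\tilde G(I-\tilde\Gamma_2)$ are nonnegative.

\begin{mydef}
A \emph{scheme} assigns to each large $N$ an incentive and one of its Nash equilibria, in such a way that $\sup_N\max_{1\le i\le N}\cJ_i<\infty$. The scheme \emph{implements} $\bar u\in\mathcal U$ if, with norms taken under $\PP$,
\[
\|u_0-\bar u_0\|+\|u^{(N)}-\bar u_1\|\to0\qquad\text{and}\qquad\cJ_0\to J(\bar u).
\]
\end{mydef}

The bound on $\cJ_i$ is a participation constraint at an arbitrary finite level. We write $V_N$ for the infimum of $\cJ_0$ over all incentives and their Nash equilibria, without this constraint.

\section{The leader's limiting problem and the escape time}

The process $x^{(N)}-\tilde BY$ solves a linear ordinary differential equation driven by $(Y,u_0)$. Hence $\mathcal C_0=|\ell|^2$ for a Hilbert-valued variable
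\[
\ell=\ell(u_0,u^{(N)},Y,v_0)=\ell_0+\cL u_0+\cL_1(u^{(N)},Y)+\cL_2v_0 ,
\]
where $\cL,\cL_1,\cL_2$ are linear. Under any law for which $W_0$ is an $\mathbb F$-Brownian motion, these operators are bounded in $L^2$ by constants that depend only on the coefficients, and they commute with $\E[\,\cdot\,|W_0]$. As in \cite[Proposition 3.3]{XS}, completing the square with $K$ gives, under any such law,
\begin{equation}\label{conc}
\|\cL_2v\|^2-\gamma^2\|R_2^{1/2}v\|^2\le-\cc\|v\|^2 .
\end{equation}
So the supremum defining $J(\bar u)$ is attained at some $\bar v\in L^2_0$ that is affine and continuous in $\bar u$. We put $\bar\ell=\ell(\bar u_0,\bar u_1,\bar Y,\bar v)$. The functional $J$ is continuous, and it is uniformly convex because $R_0,R_1\gg0$.

\begin{mylem}\label{lead}
Let (A1)--(A2) hold.

(a) Let $\bar u\in\mathcal U$ and let $u,Y,v_0$ be adapted and square integrable under an alternative model. With $\delta^2=\|u-\bar u_1\|^2+\|Y-\bar Y\|^2$,
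\[
\|\ell(\bar u_0,u,Y,v_0)\|^2-\gamma^2\|R_2^{1/2}v_0\|^2\le J(\bar u)+\CC(1+\|\bar u\|)\delta+\CC\delta^2 .
\]

(b) For any incentive and profile, $\bar u^N:=\E[(u_0,u^{(N)})|W_0]$ belongs to $\mathcal U$, and
\[
\cJ_0\ge J(\bar u^N)+\cc\,\|(u_0,u^{(N)})-\bar u^N\|^2 .
\]
\end{mylem}

\begin{proof}
(a) Write $\ell=\bar\ell+\varepsilon+\cL_2v$, where $v=v_0-\bar v$ and $\|\varepsilon\|\le\CC\delta$. The first-order condition for $\bar v$, applied to $\E[v|W_0]$, gives $\E\langle\bar\ell,\cL_2v\rangle=\gamma^2\E\langle R_2\bar v,v\rangle$. By (\ref{conc}), the left side is at most
\[
J(\bar u)+2\|\bar\ell\|\,\|\varepsilon\|+\|\varepsilon\|^2+\CC\|\varepsilon\|\,\|v\|-\cc\|v\|^2 .
\]
Now maximize over $\|v\|$.

(b) In (\ref{J0}) take $\QQ=\PP$ and the maximizer $\bar v$ for $\bar u^N$. Then $\E[\ell|W_0]=\bar\ell$, so $\|\ell\|^2=\|\bar\ell\|^2+\|\ell-\bar\ell\|^2$. The last term dominates the fluctuation of the controls.
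\end{proof}

In the same way, the follower's cost can be written as
\begin{equation}\label{Ci}
\mathcal C_i=|f+\cA X_i+\cB Y+\cD u_0|^2+\int_0^T|u_i|_R^2dt,
\end{equation}
where $f$ is a fixed element of a Hilbert space and $\cA,\cB,\cD$ are deterministic bounded linear operators. Explicitly, $\cA X=(\tilde Q^{1/2}z,\tilde G^{1/2}z(T),0)$ with $dz=\tilde Az\,dt+\tilde B\,dX$ and $z(0)=0$.

A perturbation $w$ of the leader's control moves $(x_0,x^{(N)})$ by the solution of
\[
d\mathbf y=(\bar A\mathbf y+\bar Bw)dt+(\bar C\mathbf y+\bar Dw)dW_0,\qquad \mathbf y(0)=0,
\]
where
\[
\bar A=\begin{pmatrix}A&F\\0&\tilde A+\tilde F\end{pmatrix},\quad
\bar B=\begin{pmatrix}B\\ \tilde H\end{pmatrix},\quad
\bar C=\begin{pmatrix}C&O\\0&0\end{pmatrix},\quad
\bar D=\begin{pmatrix}D\\0\end{pmatrix}.
\]
Applied with a random sign, it costs the leader $\|\cL w\|^2$ and each follower $\|\cD w\|^2$. The lowest price of a threat that starts at time $t<T$ is therefore
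\[
\lambda^*(t):=\inf\Big\{\frac{\|\cL w\|^2}{\|\cD w\|^2}:\ 0\neq w\in L^2_0,\ w=0\text{ on }[0,t]\Big\}.
\]
This function is nondecreasing. Define symmetric matrices $Q_\lambda,G_\lambda$ by
\[
|\mathbf y|^2_{Q_\lambda}=|y_1-\Gamma_1y_2|^2_Q-\lambda|y_2-\tilde\Gamma_1y_2|^2_{\tilde Q},\qquad
|\mathbf y|^2_{G_\lambda}=|y_1-\Gamma_2y_2|^2_G-\lambda|y_2-\tilde\Gamma_2y_2|^2_{\tilde G},
\]
and consider the Riccati equation
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P+P\bar A+\bar A^\top P+\bar C^\top P\bar C+Q_\lambda\\
&\quad-(P\bar B+\bar C^\top P\bar D)(R_0-\lambda\tilde R_0+\bar D^\top P\bar D)^{-1}(\bar B^\top P+\bar D^\top P\bar C)=0,\\
&P(T)=G_\lambda,\qquad R_0-\lambda\tilde R_0+\bar D^\top P\bar D\gg0 .
\end{aligned}\right.
\end{equation}
Its \emph{escape time} is
\[
\tau:=\inf\{t\in[0,T):\ (\ref{ric})\text{ has a solution on }[t,T]\},\qquad\inf\emptyset:=T .
\]

\begin{mypro}\label{ricpro}
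Let (A1) hold and $t<T$.

(a) Equation (\ref{ric}) has a solution on $[t,T]$ if and only if $\lambda<\lambda^*(t)$.

(b) The infimum $\lambda^*(t)$ is unchanged if $w$ may depend only on the increments of $W_0$ after $t$.

(c) Under any alternative model, $\|\cL w\|^2\ge\lambda^*(t)\|\cD w\|^2$ for every square-integrable progressive functional $w$ of $(W_0,X_1,\dots,X_N,\iota)$ that vanishes on $[0,t]$.
\end{mypro}

\begin{proof}
The form $\|\cL w\|^2-\lambda\|\cD w\|^2$ is a stochastic linear-quadratic cost with zero initial state, and (\ref{ric}) is its Riccati equation. Sun, Li and Yong \cite[Section 4]{SLY} proved that such a cost is bounded below by $\cc\|w\|^2$ if and only if the Riccati equation has a solution with the stated uniform positivity. Since $\|\cD w\|$ is equivalent to $\|w\|$, this gives (a), for every real value of $\lambda$. The same theorem applied to $W_0-W_0(t)$ gives (b). For (c), take $\lambda'<\lambda^*(t)$ and complete the square with the solution for $\lambda'$. This uses only that $W_0$ is a Brownian motion, and gives $\|\cL w\|^2\ge\lambda'\|\cD w\|^2$.
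\end{proof}

Thus $\lambda^*>\lambda$ on $(\tau,T)$ and $\lambda^*\le\lambda$ on $[0,\tau)$. We exclude a tie.

\textbf{(A4)} $\lambda^*(t)<\lambda$ for all $t<\tau$.

This fails only if $\lambda^*$ equals $\gamma^2/r$ on an interval. Since $\lambda^*$ does not depend on $\gamma$, (A4) holds for all but countably many $\gamma$.

\section{The followers' auxiliary problem and the incentive}

For $\epsilon\in[0,1]$, $\bar u\in\mathcal U$ and a strategy $\nu$ with output $X$ and action $u$, define
\[
\Phi_\epsilon(\nu;\bar u):=\E^\nu\Big[|f+(\cA+\epsilon\cB)X+(1-\epsilon)\cB\bar Y+\cD\bar u_0|^2+\int_0^T|u|_R^2dt\Big].
\]
For $\epsilon=1/N$, this is the cost of a follower when the leader does not react and the other outputs are replaced by $\bar Y$.

\begin{mylem}\label{foll}
Let (A1) hold. There are a deterministic causal linear operator $\cK_\epsilon$, with $|\cK_\epsilon X(t)|\le\CC(|X(t)|+\int_0^t|X|ds)$, and a continuous affine map $k_\epsilon:\mathcal U\to L^2_c$, both norm continuous in $\epsilon$, such that
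\begin{equation}\label{square}
\Phi_\epsilon(\nu;\bar u)=\min\Phi_\epsilon(\cdot\,;\bar u)+\E^\nu\int_0^T|u-\cK_\epsilon X-k_\epsilon(\bar u)|_R^2\,dt .
\end{equation}
Put $b_\epsilon(\bar u):=\bar u_1-\cK_\epsilon\bar Y-k_\epsilon(\bar u)$. Then:

(a) $\bar u\in\cM_t$ if and only if $b_0(\bar u)=0$ on $(t,T]$.

(b) Under (A3), for small $\epsilon$ and any $\beta\in L^2_c$, the equation $b_\epsilon(\bar u_0,\bar u_1)=\beta$ has a unique solution $\bar u_1\in L_c^2$. It is continuous in $(\epsilon,\beta)$.
\end{mylem}

\begin{proof}
Let $d\mathbf z=\mathbf A\mathbf z\,dt+\mathbf B\,dX$ and $\mathbf z(0)=0$, where $\mathbf A=\mathrm{diag}(\tilde A,\tilde A+\tilde F)$ and $\mathbf B=(\tilde B^\top,\tilde B^\top)^\top$. Up to a term independent of $\nu$,
\[
\Phi_\epsilon=\E^\nu\Big[\int_0^T\big(|\mathbf z|^2_{\mathbf Q}+2\langle\mathbf q,\mathbf z\rangle+|u|_R^2\big)dt+|\mathbf z(T)|^2_{\mathbf G}+2\langle\mathbf g,\mathbf z(T)\rangle\Big].
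\]
Here $\mathbf Q,\mathbf G\ge0$ are deterministic, $\mathbf q,\mathbf g$ are $\mathbb F^c$-adapted and affine in $\bar u$, and all four are polynomials in $\epsilon$. In the private case $W_0$ has been averaged out. Solve
\begin{align*}
&\dot\Sigma+\Sigma\mathbf A+\mathbf A^\top\Sigma-\Sigma\mathbf BR^{-1}\mathbf B^\top\Sigma+\mathbf Q=0,&&\Sigma(T)=\mathbf G,\\
&d\psi=-\big[(\mathbf A-\mathbf BR^{-1}\mathbf B^\top\Sigma)^\top\psi+\mathbf q\big]dt+d(\mathbb F^c\text{-martingale}),&&\psi(T)=\mathbf g .
\end{align*}
It\^o's formula for $|\mathbf z|^2_\Sigma+2\langle\psi,\mathbf z\rangle$ gives (\ref{square}), with $\cK_\epsilon X=-R^{-1}\mathbf B^\top\Sigma\mathbf z$ and $k_\epsilon=-R^{-1}\mathbf B^\top\psi$.

For $a\in L^2_c$ put $\mathcal Ta=a-\cK_0\int_0^\cdot a\,dt$. This is the identity minus a Volterra operator with bounded kernel. So it is a bijection of $L^2_c$, and also of the subspace of processes that vanish on $[0,t]$. Take $\epsilon=0$ and $u=\bar u_1+sa$ in (\ref{square}), and differentiate at $s=0$. We obtain $\E\langle g(\bar u),a\rangle=\E\langle Rb_0(\bar u),\mathcal Ta\rangle$, which proves (a). It also shows that $g=\mathcal T^*Rb_0$, so (A3) makes $b_0(\bar u_0,\cdot)$ invertible. Norm continuity in $\epsilon$ gives (b).
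\end{proof}

The incentive must add a prescribed mean drift $\beta$ to the follower's own optimal feedback. It does so in two stages. Up to time $t_1$ it keeps an account, which ends with a debt $U$. On $[t_1,t_2]$ the follower must pass a test whose cost to him is exactly $U$. He pays this cost almost entirely through his own effort, so the penalty for failing is very rarely used. In the next lemma the output is called $Z$ and its drift $\alpha$.

\begin{mylem}\label{test}
Let $0<t_1<t_2\le T$, and let $\beta\in L^2_c$ be bounded and vanish after $t_1$. For every $S>1$ there are a functional $\pi\ge0$ of $(W_c,Z)$ on $[0,t_2]$, integrable under every strategy, and a strategy $\mu$, with the following properties.

(a) $\mu$ minimizes $\E^\nu[\pi+\int_0^T|\alpha|_R^2dt]$. The minimum is at most $1+\CC\|\beta\|^2$, where $\CC$ depends only on $R$.

(b) $\E^\mu[\alpha|W_c]=\beta$ and $\E^\mu[\exp(\cc|\alpha|_2^2)|W_c]\le\CC$, with constants independent of $S$.

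(c) $\E^\mu[e^{\kappa\pi/(2r)}|W_c]\le1+e^{-(1-\kappa)S/(2r)}$ for $0<\kappa\le1-1/S$.
\end{mylem}

\begin{proof}
\emph{The account.} On $[0,t_1]$ put $p(t)=1+\E[\int_t^{t_1}|\beta|_R^2ds|\mathcal F_t^c]$ and
\[
d\chi=-p^{-1}\langle R\beta,\,dZ-\beta\chi\,dt\rangle,\qquad\chi(0)=1,\qquad U:=\chi(t_1)^2 .
\]
This is a linear equation with bounded coefficients, so $\E^\nu\sup\chi^2<\infty$ for every strategy $\nu$. It\^o's formula for $p\chi^2$ gives
\begin{equation}\label{acc}
\E^\nu\Big[U+\int_0^{t_1}|\alpha|_R^2dt\Big]=c_\beta+\E^\nu\int_0^{t_1}|\alpha-\beta\chi|_R^2dt,
\end{equation}
where $c_\beta=p(0)+\E\int_0^{t_1}p^{-1}|R\beta|^2dt\le1+\CC\|\beta\|^2$.

\emph{The test.} Let $\mathbf e$ be a unit vector with $R\mathbf e=r\mathbf e$, and let $\zeta(t)=\langle\mathbf e,Z(t)-Z(t_1)\rangle$. Choose $\theta(U)\in(0,\infty]$ so that a centred normal variable of variance $t_2-t_1$ exceeds $\theta(U)$ in absolute value with probability
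\[
\frac{1-e^{-U/(2r)}}{1-e^{-S(1+U)/(2r)}}\in[0,1).
\]
Set $\pi:=S(1+U)\mathbf 1\{|\zeta(t_2)|>\theta(U)\}$.

For a strategy $\nu$, let $\nu^0$ agree with $\nu$ up to $t_1$ and have no drift afterwards. By the choice of $\theta$, the variable $e^{(U-\pi)/(2r)}$ has conditional mean $1$ under $\nu^0$, given $W_c$ and the path of $Z$ up to $t_1$. Hence (E1) and (E2) give
\begin{equation}\label{dv}
\E^\nu[U-\pi]\le2r\,\Ent(\nu|\nu^0)=r\,\E^\nu\int_{t_1}^T|\alpha|^2dt\le\E^\nu\int_{t_1}^T|\alpha|_R^2dt .
\end{equation}

Let $\mu^0$ have drift $\beta\chi$ on $[0,t_1]$ and no drift afterwards, and put $\mu:=e^{(U-\pi)/(2r)}\mu^0$. On $[t_1,t_2]$ the density process is a function of $(t,U,\zeta(t))$ that is even in $\zeta(t)$. So $\mu$ is a strategy, and its additional drift is supported on $[t_1,t_2]$, parallel to $\mathbf e$, and odd in $\zeta$. Thus (\ref{dv}) is an equality for $\nu=\mu$. Together with (\ref{acc}), this proves (a).

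Under $\mu$ we have $\chi=1-\int p^{-1}\langle R\beta,dW\rangle$, where $W=Z-\int\alpha\,dt$. Given $W_c$, this is a Gaussian martingale with mean $1$ and bounded quadratic variation. With the symmetry in $\zeta$, this gives $\E^\mu[\alpha|W_c]=\beta$. It also gives $\E^\mu[\exp(\cc\sup\chi^2)|W_c]\le\CC$.

Next let $M=\int_{t_1}^{t_2}\langle\alpha,dW\rangle$ and $\langle M\rangle=\int_{t_1}^{t_2}|\alpha|^2dt$. By Girsanov's formula, $M+\frac12\langle M\rangle=(U-\pi)/(2r)\le U/(2r)$. Therefore
\[
\exp\Big(\frac{\langle M\rangle}8-\frac U{4r}\Big)\le\exp\Big(-\frac M2-\frac{\langle M\rangle}8\Big),
\]
and the right side has conditional mean at most $1$. H\"older's inequality completes the proof of (b).

Finally, on $\{\pi>0\}$ the product of $e^{\kappa\pi/(2r)}$ and $d\mu/d\mu^0$ is
\[
\exp\frac{U-(1-\kappa)S(1+U)}{2r}\le e^{-(1-\kappa)S/(2r)}.
\]
This proves (c).
\end{proof}

We can now define the incentive. Assume (A1)--(A4) and $\tau>0$. Fix $\bar u_0\in L^2_0$, times $0<t_1<t_2<\tau$, and $\beta$ as in Lemma \ref{test}. By (A4) and Proposition \ref{ricpro}(b), there is a process $w$, vanishing on $[0,t_2]$ and depending only on the increments of $W_0$ after $t_2$, such that
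\[
\|\cD w\|=1,\qquad\lambda_1:=\|\cL w\|^2<\lambda .
\]
For large $N$, let $\bar u^N=(\bar u_0,\bar u_1^N)$ solve $b_{1/N}(\bar u^N)=\beta$. Write $\bar Y^N=\int_0^\cdot\bar u_1^Ndt$ and
\[
Z_j:=X_j-\int_0^\cdot\big(\cK_{1/N}X_j+k_{1/N}(\bar u^N)\big)dt .
\]
The map $X_j\mapsto Z_j$ is causal with causal inverse, so it identifies the strategies for the two outputs. Let $\pi_j$ and $\mu$ be given by Lemma \ref{test} for $Z_j$ and $S=N$, and let $\varsigma=\pm1$ be a fair sign drawn from $\iota$. The incentive is
\begin{equation}\label{inc}
u_0:=\bar u_0+\varsigma\Big(\sum_{j=1}^N\pi_j\Big)^{1/2}w .
\end{equation}
It is square integrable under every profile. If $\tau=0$, we take $\beta,\pi,w,\lambda_1$ equal to $0$ and let $Z_j$ have no drift under $\mu$. The conclusions of Lemma \ref{test} are then trivial.

\begin{mypro}\label{nash}
Let (A1)--(A4) hold. Under (\ref{inc}), the profile $(\mu,\dots,\mu)$ is a Nash equilibrium. It satisfies $\|u_0-\bar u_0\|+\|u^{(N)}-\bar u_1^N\|\to0$, and
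\[
\limsup_N\cJ_i\le\CC(1+\|\bar u_0\|^2+\|\beta\|^2),
\]
where $\CC$ depends only on the coefficients.
\end{mypro}

\begin{proof}
Put $\xi_j=(u_j-\bar u_1^N,\,X_j-\bar Y^N)$. Under $\mu$,
\[
u_j-\bar u_1^N=\cK_{1/N}(X_j-\bar Y^N)+\alpha_j-\beta,\qquad X_j-\bar Y^N=\int_0^\cdot(u_j-\bar u_1^N)dt+W_j .
\]
So $\xi_j$ is a linear function of $(\alpha_j-\beta,W_j)$, and Gronwall's inequality gives $|\xi_j|\le\CC(|\alpha_j-\beta|_2+\sup|W_j|)$. Given $W_0$, the $\xi_j$ are independent, and Lemma \ref{test}(b) yields
\begin{equation}\label{subg}
\E[\xi_j|W_0]=0,\qquad\E[\exp(\cc|\xi_j|^2)|W_0]\le\CC .
\end{equation}
Lemma \ref{test}(c) gives $N\E^\mu\pi\to0$. These facts prove the stated convergence.

Now let follower $i$ alone use $\nu$, and expand (\ref{Ci}). The terms linear in $\varsigma$ vanish, and $\cD w$ is independent of $\mathcal F_{t_2}$. Using (\ref{subg}), we get
\[
\cJ_i(\nu)=\Phi_{1/N}(\nu;\bar u^N)+\E^\nu\pi_i+(N-1)\E^\mu\pi+\Big\|\frac1N\sum_{j\ne i}\cB(X_j-\bar Y^N)\Big\|^2 .
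\]
The last two terms do not depend on $\nu$ and tend to $0$. By (\ref{square}), the first two add up to
\[
\min\Phi_{1/N}(\cdot\,;\bar u^N)+\E^\nu\Big[\pi_i+\int_0^T|\alpha|_R^2dt\Big].
\]
Lemma \ref{test}(a) now gives both the optimality of $\mu$ and the bound.
\end{proof}

\section{Asymptotic optimality}

\subsection{The worst-case cost of the incentive}

\begin{mypro}\label{suff}
Let (A1)--(A4) hold. Every $\bar u\in\cM_\tau$ is implemented by some scheme.
\end{mypro}

\begin{proof}
Consider first the incentive (\ref{inc}). Let $\QQ$ be an alternative model and $h=\Ent(\QQ|\PP)$. The sign $\varsigma$ is independent of the paths and of $v_0$, and $\cL w$ is independent of $\mathcal F_{t_2}$ under $\QQ$. Hence
\begin{equation}\label{split}
\E^\QQ\mathcal C_0=\E^\QQ|\ell(\bar u_0,u^{(N)},Y,v_0)|^2+\lambda_1\E^\QQ\sum_j\pi_j .
\end{equation}
Fix $\kappa\in(\lambda_1/\lambda,1)$. By (E2), conditional independence and Lemma \ref{test}(c),
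\begin{equation}\label{pen}
\lambda_1\E^\QQ\sum_j\pi_j\le\frac{2r\lambda_1}{\kappa}\Big(h+Ne^{-(1-\kappa)N/(2r)}\Big)=\frac{\lambda_1}{\kappa\lambda}\,2\gamma^2h+o(1).
\end{equation}

We bound the averages by the tensorization argument of Marton \cite{Marton}. Given $(W_0,X_1,\dots,X_{j-1})$, let $m_j$ be the conditional mean of $\xi_j$ under $\QQ$, and let $h_j$ be the relative entropy of the conditional laws of $X_j$ under $\QQ$ and $\PP$. The chain rule gives $\sum_j\E^\QQ h_j=h$.

By (\ref{subg}) and (E2), $\E^\QQ|\xi_j|^2\le\CC(1+\E^\QQ h_j)$. Also (\ref{subg}) implies $\log\E[e^{\langle a,\xi_j\rangle}|W_0]\le\CC|a|^2$ for all $a$, so (E2) gives $|m_j|^2\le\CC h_j$. The variables $\xi_j-m_j$ are orthogonal under $\QQ$. Therefore
\begin{equation}\label{avg}
\E^\QQ\Big|\frac1N\sum_j\xi_j\Big|^2\le\frac2{N^2}\sum_j\E^\QQ|\xi_j|^2+\frac2N\sum_j\E^\QQ|m_j|^2\le\CC\,\frac{1+h}N .
\end{equation}
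Combine (\ref{split})--(\ref{avg}) with Lemma \ref{lead}(a). Since $\lambda_1<\kappa\lambda$,
\[
\cJ_0\le J(\bar u^N)+o(1)+\sup_{h\ge0}\Big[\CC\sqrt{\frac{1+h}N}+\CC\frac{1+h}N-\cc h\Big]=J(\bar u^N)+o(1).
\]
Lemma \ref{lead}(b) gives $\cJ_0\ge J(\bar u^N)$. By Proposition \ref{nash} and Lemma \ref{foll}(b), we have implemented the pair $\bar u^\beta=(\bar u_0,\bar u_1^\beta)$ defined by $b_0(\bar u^\beta)=\beta$.

Now let $\bar u\in\cM_\tau$, so that $b_0(\bar u)$ vanishes after $\tau$. If $\tau=0$ we are done. Otherwise choose bounded processes $\beta_k\to b_0(\bar u)$ in $L^2_c$, each vanishing after some time smaller than $\tau$. Then $\bar u^{\beta_k}\to\bar u$ and $J(\bar u^{\beta_k})\to J(\bar u)$, and the bound in Proposition \ref{nash} is uniform in $k$. Letting $k$ grow slowly enough with $N$ gives a scheme that implements $\bar u$.
\end{proof}

\subsection{No incentive is effective after the escape time}

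In this subsection the incentive and its Nash equilibrium $(\mu_1,\dots,\mu_N)$ are arbitrary, and only (A1)--(A2) are assumed.

\begin{mylem}\label{regret}
For every follower $i$ and every strategy $\nu$,
\[
\cJ_i(\nu)-\cJ_i(\mu_i)\ge2r\,\Ent(\nu|\mu_i).
\]
\end{mylem}

\begin{proof}
The mixture $\nu_s=(1-s)\mu_i+s\nu$ is a strategy. By the innovation theorem, its action is the conditional expectation of the action of the selected component. Jensen's inequality shows that $\E^\nu\int|u|^2_{R-rI}dt$ is convex in $\nu$. The expectation of the first term in (\ref{Ci}) is finite and affine in $\nu$. By (E1), $\cJ_i(\nu)-2r\Ent(\nu|\WW)$ is therefore convex. On the other hand,
\[
(1-s)\Ent(\mu_i|\WW)+s\Ent(\nu|\WW)-\Ent(\nu_s|\WW)=(1-s)\Ent(\mu_i|\nu_s)+s\Ent(\nu|\nu_s).
\]
Hence
\[
0\le\cJ_i(\nu_s)-\cJ_i(\mu_i)\le s\big[\cJ_i(\nu)-\cJ_i(\mu_i)-2r\Ent(\nu|\nu_s)\big].
\]
Divide by $s$, let $s\to0$, and use lower semicontinuity.
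\end{proof}

Let $\PP'$ be the law obtained when follower $i$ alone changes to $\nu$, with action $u^\nu$. Expectations and norms under $\PP'$ carry a prime. Since $\Ent(\PP'|\PP)=\Ent(\nu|\mu_i)<\infty$, the law $\PP'$ is also an alternative model. In that model every follower keeps his equilibrium feedback, and the disturbance is $v_i=u^\nu-u_i$. So (\ref{J0}) and Lemma \ref{regret} give, for every $v_0$,
\begin{equation}\label{key}
\E'\Big[\mathcal C_0-\gamma^2\int_0^T|v_0|^2_{R_2}dt\Big]\le\cJ_0+\lambda\big[\cJ_i(\nu)-\cJ_i(\mu_i)\big].
\end{equation}
Here and below, $u^{(N)}$ is formed with the equilibrium feedback $u_i$.

\begin{mylem}\label{bdd}
Let $\lambda<\lambda^*(t)$ and $L>0$. There are $N_0$ and $\CC$ such that the following holds for $N\ge N_0$. If $\cJ_0\le L$, and if $\nu$ agrees with $\mu_i$ up to time $t$ and has energy at most $L$, then
\[
\cJ_i(\mu_i)+\cJ_i(\nu)+\Ent(\nu|\mu_i)+\|u_0\|'+\|u_i\|'\le\CC .
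\]
\end{mylem}

\begin{proof}
Put $\rho=\cJ_i(\nu)^{1/2}<\infty$. By Lemma \ref{regret} and (E1),
\[
\cJ_i(\mu_i)+2r\Ent(\nu|\mu_i)\le\rho^2,\qquad\|u_i\|+\|u_i\|'+\|u_0\|'\le\CC(1+\rho).
\]
It remains to bound $\rho$.

Taking $\QQ=\PP$ and $v_0=0$ in (\ref{J0}) gives $\|u_0\|+\|u^{(N)}\|+\|Y\|\le\CC$. The joint law of $W_0$ and the other followers' outputs is the same under $\PP$ and $\PP'$. Hence $\|u^{(N)}\|'+\|Y\|'\le\CC(1+\rho/N)$.

Let $w=u_0\mathbf 1_{(t,T]}$. Since $\PP'=\PP$ on $\mathcal F_t$, we have $\|u_0-w\|'\le\CC$. Now (\ref{Ci}), and (\ref{key}) with $v_0=0$, give
\[
\rho\le\|\cD w\|'+\CC(1+\rho/N),\qquad\|\cL w\|'\le\sqrt\lambda\,\rho+\CC(1+\rho/N).
\]
By Proposition \ref{ricpro}(c), $\big(\sqrt{\lambda^*(t)}-\sqrt\lambda-\CC/N\big)\rho\le\CC$.
\end{proof}

\begin{mypro}\label{nec}
If a scheme implements $\bar u$, then $\bar u\in\cM_\tau$.
\end{mypro}

\begin{proof}
Fix $t\in(\tau,T)$, a number $L>0$, and any sequence of indices $i=i_N$. Write $k_0=k_0(\bar u)$ and $\mathcal E=\{\sup_{[0,t]}|X_i|\le L\}$. Let $\nu$ follow $\mu_i$, except that on $\mathcal E$ it switches at time $t$ to the feedback $\cK_0X_i+k_0$. Its energy is bounded in $N$, so Lemma \ref{bdd} applies. By (\ref{square}),
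\[
\Phi_0(\mu_i;\bar u)-\Phi_0(\nu;\bar u)=\Delta_i:=\E\Big[\mathbf 1_{\mathcal E}\int_t^T|u_i-\cK_0X_i-k_0|_R^2ds\Big].
\]
We show that $\Delta_i\to0$.

Put $w=\mathbf 1_{\mathcal E}\mathbf 1_{(t,T]}(u_0-\bar u_0)$. The laws $\PP$ and $\PP'$ agree on $\mathcal F_t$ and outside $\mathcal E$, and follower $i$ contributes only $O(1/N)$ to the averages. Hence
\begin{equation}\label{small}
\|u_0-\bar u_0-w\|'+\|u^{(N)}-\bar u_1\|'+\|Y-\bar Y\|'\to0 .
\end{equation}
Moreover $\|w\|'\le\CC$, and $|w|_2\to0$ in $\PP$-probability. Since $\Ent(\PP'|\PP)\le\CC$, inequality (\ref{contig}) shows that $|w|_2\to0$ in $\PP'$-probability as well. Consequently $\E'[\xi\,|w|_2]\to0$ whenever $\xi\ge0$ has a fixed square-integrable law.

We use this twice. On $\mathcal E$, Gronwall's inequality bounds $\sup|X_i|$ by $\CC(L+|k_0|_2+\sup|W_i'|)$, where $W_i'$ is the follower's Brownian motion under $\PP'$. So the term of (\ref{Ci}) that is linear in $w$ tends to $0$. With (\ref{small}), this gives
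\[
\cJ_i(\nu)=\Phi_0(\nu;\bar u)+\E'|\cD w|^2+o(1),\qquad\cJ_i(\mu_i)=\Phi_0(\mu_i;\bar u)+o(1).
\]
For the leader, take $v_0=\bar v$ and let $\cL^*$ be the adjoint of $\cL$ on $L^2_0$. Conditioning on $W_0$ gives $\E'\langle\bar\ell,\cL w\rangle=\E'\langle\cL^*\bar\ell,w\rangle\to0$. So the left side of (\ref{key}) equals $J(\bar u)+\E'|\cL w|^2+o(1)$. Since $\cJ_0\to J(\bar u)$, inequality (\ref{key}) becomes
\[
\lambda\Delta_i\le\lambda\E'|\cD w|^2-\E'|\cL w|^2+o(1)\le o(1),
\]
by Proposition \ref{ricpro}(c).

Thus $\max_i\Delta_i\to0$. The followers' energies are bounded, so $\PP(\mathcal E^c)\le\CC/L^2$. By the Cauchy--Schwarz inequality,
\[
\limsup_N\max_i\E\int_t^T|u_i-\cK_0X_i-k_0|\,ds\le\CC/L,
\]
with $\CC$ independent of $L$. The average of $u_i-\cK_0X_i-k_0$ over $i$ converges to $b_0(\bar u)$. Let $L\to\infty$ and then $t\downarrow\tau$, and apply Lemma \ref{foll}(a).
\end{proof}

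Proposition \ref{nec} concerns incentives that cost nothing in the limit. In the private case, costly incentives do not help either.

\begin{mypro}\label{lower}
In the private case, every scheme satisfies $\liminf_N\cJ_0\ge\inf_{\cM_\tau}J$.
\end{mypro}

\begin{proof}
Pass to a subsequence along which $\cJ_0$ converges to its lower limit, which we may assume finite. The pairs $\bar u^N$ of Lemma \ref{lead}(b) are bounded, so we may also assume that they converge weakly to some $\bar u$. Then $\lim\cJ_0\ge J(\bar u)$ by convexity. It remains to show that $\bar u\in\cM_t$ for each fixed $t\in(\tau,T)$.

\emph{Step 1: most followers have little influence.} Let $\mathbf X=(X_1,\dots,X_N)$ and $\vartheta=\E[\mathcal C_0|\mathbf X]$, with $v_0=0$. Since $\mathbf X$ is independent of $W_0$, every bounded density that depends only on $\mathbf X$ defines an alternative model. By (E2),
\[
\E e^{\vartheta/(2\gamma^2)}\le e^{\cJ_0/(2\gamma^2)}.
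\]
Put $\eta=f+\cB Y+\cD u_0$. Then $\E[|\eta|^2|\mathbf X]\le\CC(1+\vartheta+|\frac1N\sum_jW_j|_*^2)$, which is bounded in $L^2$. Define the following functions of $X_i$:
\[
\eta_i=\E[\eta|X_i]-\E\eta,\qquad\omega_i=\E[|\eta|^2|X_i]-\E|\eta|^2 .
\]
The $X_i$ are independent, so Bessel's inequality gives $\sum_i\E(|\eta_i|^2+\omega_i^2)\le\CC$. Call $i$ \emph{good} if $\E(|\eta_i|^2+\omega_i^2)\le N^{-1/2}$. All but $\CC\sqrt N$ indices are good. By (\ref{Ci}) and independence, every strategy $\nu\ll\mu_i$ satisfies
\begin{equation}\label{decomp}
\cJ_i(\nu)=\Phi_0(\nu;\bar u^N)+c_N+\E^\nu\big[2\langle\cA X_i,\eta_i\rangle+\omega_i\big],
\end{equation}
where $c_N$ does not depend on $\nu$.

\emph{Step 2: a deviation that avoids the leader's reaction.} Let $i$ be good. All estimates below are uniform over such $i$. Let $\nu$ follow $\mu_i$ up to time $t$ and use the feedback $\cK_0X_i+k_0(\bar u^N)$ afterwards. By Lemma \ref{bdd}, $\Ent(\nu|\mu_i)\le\CC$.

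The event $\mathcal E=\{|\eta_i|^2+\omega_i^2\le N^{-1/4}\}$ has $\mu_i(\mathcal E^c)\le N^{-1/4}$. So $\nu(\mathcal E)\to1$ by (\ref{contig}). The conditioned law $\tilde\nu=\nu(\cdot\,|\mathcal E)$ has finite entropy, and hence is a strategy in the private case. By (E1),
\[
\E^{\tilde\nu}|u^{\tilde\nu}-u^\nu|_2^2=-2\log\nu(\mathcal E)\to0 .
\]
Since $\tilde\nu\le\nu/\nu(\mathcal E)$, it follows that $\Phi_0(\tilde\nu;\bar u^N)\le\Phi_0(\nu;\bar u^N)+o(1)$. The last term of (\ref{decomp}) is $o(1)$ under both $\mu_i$ and $\tilde\nu$. The inequality $\cJ_i(\mu_i)\le\cJ_i(\tilde\nu)$ and (\ref{square}) therefore give
\[
\Delta_i:=\E\int_t^T|u_i-\cK_0X_i-k_0(\bar u^N)|_R^2ds=\Phi_0(\mu_i;\bar u^N)-\Phi_0(\nu;\bar u^N)\to0 .
\]

For the remaining indices $\Delta_i\le\CC$. By Jensen's inequality,
\[
\int_t^T|b_0(\bar u^N)|_R^2ds\le\frac1N\sum_i\Delta_i\to0 .
\]
The affine map $b_0$ is weakly continuous, so $\bar u\in\cM_t$ by Lemma \ref{foll}(a).
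\end{proof}

\subsection{The main result}

\begin{mythm}\label{main}
Let (A1)--(A4) hold, and let $\tau$ be the escape time of (\ref{ric}).

(i) In both the public and the private case, $\bar u\in\mathcal U$ is implemented by some scheme if and only if $\bar u\in\cM_\tau$.

(ii) In the private case,
\[
\min_{\text{schemes}}\ \liminf_{N\to\infty}\cJ_0=\min_{\bar u\in\cM_\tau}J(\bar u).
\]

(iii) The participation constraint can be dropped in the two extreme regimes. If $\tau=T$, then $V_N\to\min_{\mathcal U}J$ in both cases. If (\ref{ric}) has a solution on $[0,T]$, then $V_N\to\min_{\cM_0}J$ in the private case.
\end{mythm}

\begin{proof}
Part (i) is Propositions \ref{suff} and \ref{nec}. The set $\cM_\tau$ is closed, affine and, by (A3), nonempty. So $J$ has a minimizer on it, and (ii) follows from Propositions \ref{suff} and \ref{lower}.

In (iii), the upper bounds follow from Proposition \ref{suff}, and the first lower bound from Lemma \ref{lead}(b). If (\ref{ric}) has a solution on $[0,T]$, then $\lambda<\lambda^*(0)$. Apply Lemma \ref{bdd} with $t=0$ and the zero action. It shows that any sequence of incentives and equilibria with bounded $\cJ_0$ is a scheme. So Proposition \ref{lower} gives the second lower bound.
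\end{proof}

\begin{mycor}\label{cor}
Let (A1)--(A3) hold, and let $R_0,\tilde R_0,D$ be continuous at $T$. Let $\bar u^*$ minimize $J$ over $\mathcal U$, and set
\[
\gamma_c^2:=r\,\lambda_{\min}\Big(\tilde R_0^{-1/2}\big(R_0+D^\top GD\big)\tilde R_0^{-1/2}\Big)\Big|_{t=T}.
\]
If $\gamma>\gamma_c$, some scheme satisfies $\cJ_0\to J(\bar u^*)$. If $\gamma<\gamma_c$, then $\tau<T$, and no scheme does so unless $g(\bar u^*)=0$ on $(\tau,T]$.
\end{mycor}

\begin{proof}
If $w$ vanishes on $[0,t]$, standard estimates give $\sup_s\|\mathbf y(s)\|\le\CC\|w\|$ and
\[
\Big\|\mathbf y(T)-\int_t^T\bar Dw\,dW_0\Big\|\le\CC\sqrt{T-t}\,\|w\| .
\]
Up to errors of size $\CC\sqrt{T-t}\,\|w\|^2$, it follows that
\[
\|\cL w\|^2=\E\int_t^T|w|^2_{R_0+D^\top GD}ds,\qquad\|\cD w\|^2=\E\int_t^T|w|^2_{\tilde R_0}ds .
\]
Hence $\lambda^*(t)\uparrow\gamma_c^2/r$ as $t\uparrow T$.

If $\gamma>\gamma_c$, then $\tau=T$ and (A4) holds, so Proposition \ref{suff} applies. If $\gamma<\gamma_c$, then $\tau<T$. By Lemma \ref{lead}(b) and uniform convexity, a scheme with $\cJ_0\to J(\bar u^*)$ implements $\bar u^*$. Now apply Proposition \ref{nec}.
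\end{proof}

\section{An example}

Take all dimensions equal to one, and consider the private case. Let $\tilde B=\tilde H=\tilde G=1$, let all control and disturbance weights equal $1$, and let all other coefficients vanish. Then $dx_i=u_0\,dt+dX_i$ and
\[
\mathcal C_i=\int_0^T(u_0^2+u_i^2)dt+x_i(T)^2,\qquad\mathcal C_0=\int_0^T\big(u_0^2+(u^{(N)})^2\big)dt .
\]
Each follower wants to steer his state to $0$, while the leader wants no net effort. Assumptions (A1)--(A3) hold for all $\gamma>0$, and $\lambda=\gamma^2$.

Here $|\cL w|^2=\int w^2dt$ and $|\cD w|^2=\int w^2dt+(\int w\,dt)^2$. So $\lambda^*(t)=1/(1+T-t)$. This is strictly increasing, so (A4) holds for every $\gamma$, and
\[
\delta:=T-\tau=\min\{T,(\gamma^{-2}-1)^+\}.
\]
By Jensen's inequality it is enough to consider deterministic $\bar u_0$. With $a=m(T)$, the constraint is $\bar u_1=-a$ on $(\tau,T]$. Hence
\[
\int_0^T\bar u_0\,dt+\int_0^\tau\bar u_1\,dt=(1+\delta)a-x .
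\]
Theorem \ref{main}(ii) gives the limiting value
\[
\min_{a\in\mathbb R}\Big[\delta a^2+\frac{((1+\delta)a-x)^2}{2T-\delta}\Big]=\frac{x^2\delta}{1+2(1+T)\delta}.
\]
For $T=3$ and $x=1$ we obtain the following values.
\begin{center}
\begin{tabular}{c|ccccc}
\hline
$\gamma^2$&$\le1/4$&$1/3$&$1/2$&$4/5$&$\ge1$\\
\hline
$\tau$&$0$&$1$&$2$&$11/4$&$3$\\
limiting value&$3/25$&$2/17$&$1/9$&$1/12$&$0$\\
\hline
\end{tabular}
\end{center}
The limiting functional $J$ does not depend on $\gamma$ in this example. The whole change from the mean field Stackelberg value $3/25$ to the team value $0$ comes from the effect of model uncertainty on the leader's threats.

\section{Conclusions}

Under (A1)--(A4), and with bounded costs for the followers, a robust leader with a common control can dictate the population's average behaviour up to the escape time of (\ref{ric}). After that time it can implement only mean field equilibrium behaviour at no extra cost. In the private case this determines the limiting value of the game.

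Several questions are not settled here. In the public case we characterize the implementable behaviours, but prove the value formula only as an upper bound. We do not treat the countably many levels excluded by (A4), or the intermediate regime without a participation constraint. Finally, our lower bounds hold for every Nash equilibrium, while the upper bounds use the equilibrium that the leader recommends.

\end{document}
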